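\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\simplex}{\Delta^{n-1}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\T}{^{\top}}

\begin{document}
\title{Conjugate Divergences of the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian updating with a Bregman loss is conjugate. Navas observed that updating with a $\lambda$-logarithmic loss is conjugate in a randomized sense: the posterior is an exact mixture of conjugate kernels, anchored by a Bayesian bootstrap. We determine which divergences have such a closure, allowing any mixing law that keeps the anchor in a small region holding the data. On a dense open set they are exactly the sums of one Bregman block and finitely many logarithmic blocks. The parameter $1/\lambda$ of a logarithmic block is an affine function of the Bregman coordinates, and in a one-dimensional block it may also vary freely along the block. If there are at least three parts and the anchor must be a weighted mean of the data, a single update determines the answer globally: the loss is $\lambda$-logarithmic, with the beta weights forced, or a Bregman divergence divided by an affine function. We obtain new conjugate losses for grouped compositions, and we exclude the symmetrized Pal-Wong cost and the squared distance of every curved metric.
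\end{abstract}

\section{Introduction}

This work studies Bayesian updating on the open simplex
\[
\simplex=\Bigl\{p\in\R^n:\ p_i>0,\ \sum_ip_i=1\Bigr\},\qquad n\ge2,
\]
when the likelihood is replaced by a divergence $D$. In the loss-based scheme of Bissiri, Holmes and Walker \cite{bhw}, an observation $x$ multiplies the belief about a parameter $q$ by $e^{-D[x:q]}$. The matching priors are the kernels $e^{-\nu D[m:q]}$, which count the \emph{anchor} $m$ as $\nu$ earlier observations.

For a Bregman divergence an observation turns one such kernel into another. This is the conjugacy of exponential families \cite{dy,ad}. Navas \cite{navas} found a weaker closure for the $\lambda$-logarithmic divergences of Pal and Wong \cite{palwong,wong}. Their posterior is an exact mixture of kernels, anchored at means of the data with Dirichlet weights, and at $\lambda=1$ the weights are those of Rubin's Bayesian bootstrap \cite{rubin}. His derivation rests on an identity that is special to powers of affine functions. We ask which divergences are conjugate in this randomized sense.

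The available converse theorems assume other things. Theorems of Darmois-Koopman-Pitman type \cite{koopman} start from a sufficient statistic of fixed dimension, whereas a mixing measure can retain the whole sample. Banerjee, Guo and Wang \cite{bgw}, and Navas \cite{navas2} on the simplex, characterize losses by the functional they estimate. Wong \cite[Thm.~19]{wong} recovers the logarithmic divergences from a dually projectively flat geometry of constant curvature, and Nguyen \cite{nguyen} solves a curvature equation among costs that are functions of an inner product. The closest analogue is due to Figalli, Kim and McCann \cite{fkm}. When mixtures are replaced by maxima, closure becomes convexity of the set of $c$-convex functions, which they show to be equivalent, under twist and convexity hypotheses, to nonnegative cross-curvature. That condition is an inequality. We shall see that exact mixtures impose an equation.

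Our main contribution is the solution of this problem for mixtures that are local (Theorem~\ref{thm:main}). Nothing is assumed about the form of the loss, its curvature or the shape of the mixing law. The answer contains the two known families and their direct sums, and it contains two further phenomena: the parameter $\lambda$ of a block can depend on the Bregman coordinates, and in dimension one it can be an arbitrary function. The classification holds off a closed nowhere dense set, and examples show that neither this restriction nor locality can be dropped. A second result is a global converse to Navas's formula (Theorem~\ref{thm:segment}).

Section 2 defines local conjugacy and the tensor it produces. Section 3 states the classification and constructs the updating rules. Section 4 applies it to particular losses and ends with an outlook. The longer proofs are in the appendices.

\section{Conjugate structures of the probability simplex}

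Throughout, a divergence is a $C^\infty$ function $D\ge0$ on $\simplex\times\simplex$ that vanishes exactly on the diagonal and whose metric $g=-\partial_x\partial_qD[x:q]|_{q=x}$ is positive definite. We write $N=\nu+1$ for the sample size after an update.

\subsection{The two known closures}

Closure under one update means that there is a finite positive measure $\rho$, depending on $\nu,m,x$, such that
\begin{equation}\label{eq:update}
e^{-\nu D[m:q]-D[x:q]}=\int e^{-ND[m':q]}\,\rho(dm')\qquad\text{for all }q\in\simplex .
\end{equation}
When the kernels are integrable, normalizing \eqref{eq:update} writes the posterior as a mixture of priors. We do not need integrability. The two families of \cite{navas} are
\[
D_\psi[x:q]=\psi(x)-\psi(q)-\nabla\psi(q)\cdot(x-q),\qquad
D^{(\lambda)}_\phi[x:q]=\tfrac1\lambda\log\ell_q(x)-\phi(x),
\]
where $\psi$ is convex, $\lambda>0$, $e^{\lambda\phi}$ is concave, and $\ell_q$ is the affine function tangent to $e^{\lambda\phi}$ at $q$. For $D_\psi$ the measure $\rho$ is an atom at $(\nu m+x)/N$. For $D^{(\lambda)}_\phi$ one uses Feynman's identity \cite{feynman}, also familiar from the theory of Dirichlet means \cite{cr}:
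\begin{equation}\label{eq:feynman}
A^{-P}B^{-Q}=\E\big[((1-u)A+uB)^{-P-Q}\big],\qquad u\sim\Be(Q,P),\quad A,B,P,Q>0 .
\end{equation}
It places $\rho$ on the points $m_u=(1-u)m+ux$, with
\begin{equation}\label{eq:beta}
\rho(du)=e^{\nu\phi(m)+\phi(x)-N\phi(m_u)}\,\Be(1/\lambda,\nu/\lambda)(du).
\end{equation}

\subsection{Stable sets and local conjugacy}

In both families, a convex set that holds the prior anchor and the data holds all later anchors. We keep this property, without referring to convexity or to a chart.

\begin{definition}\label{def:local}
A compact set $H\subset\simplex$ is \emph{$\nu_0$-stable} if, for all $m,x\in H$ and all integers $\nu\ge\nu_0$, equation \eqref{eq:update} has a solution $\rho$ supported in $H$. A \emph{stable body} is a set with nonempty interior that is $\nu_0$-stable for some $\nu_0$. The divergence is \emph{locally conjugate at $p$} if, for some $\nu_0$, the point $p$ has arbitrarily small $\nu_0$-stable neighbourhoods.
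\end{definition}

Thus mixtures of priors anchored in $H$ are closed under updating by data from $H$. The parameter $q$ is never restricted.

\subsection{The tensor of a conjugate divergence}

Fix a point $p$ and coordinates for $q$ near $p$, and set
\begin{equation}\label{eq:f}
f(x,q)=D[x:p]-D[x:q].
\end{equation}
The map $x\mapsto\partial_qf(x,q)|_{q=p}$ has Jacobian $g(p)$ at $p$, so it identifies a neighbourhood $W$ of $p$ with an open ball of $\R^{n-1}$. We call this a \emph{score chart}. Unless another chart is named, $\nabla$ acts on the first argument in a score chart.

\begin{proposition}\label{prop:riccati}
Let $D$ be locally conjugate at $m\in W$. There is a unique tensor $S_m(v,w;\eta,\zeta)$, symmetric in the vectors $v,w$ and in the covectors $\eta,\zeta$, such that
\begin{equation}\label{eq:riccati}
\nabla^2f(m,q)(v,w)=S_m\big(v,w;\nabla f(m,q),\nabla f(m,q)\big)\qquad\text{for all }q\in\simplex .
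\end{equation}
Moreover $S_m(v,v;\eta,\eta)\ge0$ for all $v$ and $\eta$.
\end{proposition}

The proof (Appendix~\ref{app:tensor}) obtains $S_m(v,v;\cdot,\cdot)$ as the rescaled covariance of the new anchor, when the observation approaches $m$ in the direction $v$ and $\nu$ is large.

A change of chart adds to a Hessian a term linear in the gradient. So in every chart $-\nabla^2D[m:q]$ is a polynomial of degree at most two in $\nabla D[m:q]$, and its quadratic part $S_m$ depends neither on the chart nor on $p$. Up to a positive factor, $S_m$ is the cross-curvature of the cost $D$ \cite{km}, and \eqref{eq:riccati} makes it independent of $q$. It is $0$ for $D_\psi$ and $\lambda(\eta\cdot v)^2$ for $D^{(\lambda)}_\phi$, in agreement with \cite{kz,wy}. We also regard it as an operator $\Ss_m$ on symmetric matrices, through the trace pairing
\[
\langle\Ss_m(vv\T),\eta\eta\T\rangle=S_m(v,v;\eta,\eta).
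\]

\section{General conjugacy principles}

\subsection{The classification}

\begin{definition}\label{def:block}
The divergence has \emph{block form at $p$} if there is a chart $(z,r_1,\dots,r_k)$, sending $p$ to $0$ and a neighbourhood of $p$ onto a product of centered open balls in $\R^{d_0}\times\dots\times\R^{d_k}$, such that
\begin{equation}\label{eq:block}
D[x:q]=a(x)+b(q)+\theta_0(q)\cdot z+\sum_{j=1}^kL_j\big(z,r_j;\theta_j(q)\big)
\end{equation}
for all $x$ in the chart and all $q\in\simplex$, where
\[
L_j(z,r;\theta)=
\begin{cases}
\alpha_j(z)\log(1+\theta\cdot r),& d_j\ge2,\\[4pt]
\displaystyle\int_0^r\alpha_j(z,t)\,\frac{\theta\,dt}{1+\theta t},& d_j=1.
\end{cases}
\]
All functions are smooth, $1+\theta_j(q)\cdot r_j>0$ on the chart, and each $\alpha_j$ is positive and affine in $z$. We allow $k=0$ and $d_0=0$.
\end{definition}

Bregman divergences have $k=0$. The $\lambda$-logarithmic ones have $d_0=0$, $k=1$ and $\alpha_1=1/\lambda$.

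\begin{theorem}[Classification of locally conjugate divergences]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] If $D$ has block form at $p$, it is locally conjugate at $p$.
\item[(b)] If $D$ is locally conjugate at every point of an open set $\Omega$, it has block form at every point of a dense open subset of $\Omega$.
\end{enumerate}
\end{theorem}

\subsection{From stable sets to blocks}

Part (b) comes from the boundaries of stable bodies. If the old anchor and the observation lie on such a boundary, the new anchor cannot fluctuate across it, and this forces $S$ to degenerate. Call a covector $\omega$ \emph{principal at $m$} if $S_m(v,v;\omega,\omega)=0$ whenever $\omega\cdot v=0$. In the next two statements, $D$ is locally conjugate at every point of a score chart $W$.

\begin{lemma}\label{lem:normals}
Every stable body $H\subset W$ is convex in the score chart. At each regular boundary point, meaning one with a unique outer unit normal, that normal is principal.
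\end{lemma}

A bounded body needs normals in many directions. Together with the integrability conditions of \eqref{eq:riccati}, this splits the tangent space.

\begin{proposition}\label{prop:split}
Near each point of a dense open subset of $W$ there are smooth complementary projections $\Pi_0,\dots,\Pi_k$ of $\R^{n-1}$ and smooth functions $\lambda_j>0$ such that
\begin{equation}\label{eq:split}
S(v,v;\eta,\eta)=\sum_{j=1}^k\lambda_j\,(\eta\cdot\Pi_jv)^2 .
\end{equation}
For $j\ge1$ the range $E_j$ of $\Pi_j$ is constant in the score chart.
\end{proposition}

Integrating \eqref{eq:riccati} with this tensor gives \eqref{eq:block}, with $\alpha_j=1/\lambda_j$ (Appendix~\ref{app:class}).

\subsection{From blocks to updating rules}

Blocks of dimension at least two are updated by \eqref{eq:feynman}. For the others we need a version of that identity with variable exponents.

\begin{lemma}[Feynman identity with variable exponents]\label{lem:interval}
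Let $P>1$ and $Q>0$ be smooth functions on a compact interval $I\ni0$. For $\theta$ with $1+\theta t>0$ on $I$, put
\[
U_\theta(x,y)=\exp\Big(-\int_0^xP(t)\frac{\theta\,dt}{1+\theta t}-\int_0^yQ(t)\frac{\theta\,dt}{1+\theta t}\Big).
\]
For all $x,y\in I$ there is a random point $T$ between $x$ and $y$, whose law does not depend on $\theta$, such that $U_\theta(x,y)=\E\,U_\theta(T,T)$.
\end{lemma}

\begin{proof}
The case $x=y$ is trivial, and after the reflection $(t,\theta)\mapsto(-t,-\theta)$ we may assume $x<y$. Write $U=U_\theta$ and $V(x,y)=U(x,y)(1+\theta x)/(1+\theta y)$. Differentiation gives
\begin{equation}\label{eq:laplace}
V=U+\frac{y-x}{Q(y)}\,\partial_yU,\qquad U=V-\frac{y-x}{P(x)-1}\,\partial_xV .
\end{equation}
On $(x,y)$ define
\[
F(t)=\exp\Big(-\int_t^y\frac{Q(s)}{s-x}\,ds\Big),\qquad
G(t)=\exp\Big(-\int_x^t\frac{P(s)-1}{y-s}\,ds\Big).
\]
Then $F$ increases from $0$ to $1$ and $G$ decreases from $1$ to $0$. By \eqref{eq:laplace}, $(F\,U(x,\cdot))'=F'\,V(x,\cdot)$ and $(G\,V(\cdot,y))'=G'\,U(\cdot,y)$. Hence
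\[
U(x,y)=\int_x^yV(x,t)\,dF(t),\qquad V(x,y)=\int_x^yU(t,y)\,d(1-G)(t).
\]
Draw a new right endpoint from $F$, then a new left endpoint from the law $1-G$ of the shortened interval, and repeat. This gives nested intervals $[x_i,y_i]$, with a law free of $\theta$, such that $\E\,U(x_i,y_i)=U(x,y)$. With $Q^*=\max_IQ$ we have $F(t)\ge((t-x)/(y-x))^{Q^*}$, so each round multiplies the expected length by at most $Q^*/(Q^*+1)$. The intervals therefore shrink almost surely to a point $T$, and bounded convergence finishes the proof.
\end{proof}

Equations \eqref{eq:laplace} factorize an equation of Euler-Poisson-Darboux type in the manner of Laplace, and the positivity argument is akin to hyperbolic maximum principles \cite{weinberger}. Nested interval schemes with beta limits, which correspond to constant exponents, are studied in \cite{mckinlay} and its references.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
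Fix a product of centered closed balls in the chart, and choose $\nu_0$ with $\nu_0\alpha_j>1$ on it for every $j$. Let $H$ be any smaller such product, $m,x\in H$ and $\nu\ge\nu_0$. Put
\[
\bar z=\frac{\nu z(m)+z(x)}{N},\qquad P_j=\nu\,\alpha_j(z(m),\cdot),\qquad Q_j=\alpha_j(z(x),\cdot),
\]
where $P_j,Q_j$ are constants if $d_j\ge2$. Since $\alpha_j$ is affine in $z$, we have $P_j+Q_j=N\alpha_j(\bar z,\cdot)$.

Let $M$ have $z$-coordinate $\bar z$ and independent remaining coordinates. For $d_j\ge2$ take $r_j(M)=(1-u_j)r_j(m)+u_jr_j(x)$ with $u_j\sim\Be(Q_j,P_j)$. For $d_j=1$ take the point that Lemma~\ref{lem:interval} assigns to $(r_j(m),r_j(x))$. Then $M\in H$, and the product of the identities for the blocks is
\[
e^{-\nu D[m:q]-D[x:q]}=\E\Big[e^{Na(M)-\nu a(m)-a(x)}\,e^{-ND[M:q]}\Big].
\]
This is \eqref{eq:update}, so $H$ is $\nu_0$-stable.
\end{proof}

\subsection{Anchors that are weighted means}

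In \eqref{eq:beta} a single random weight serves all coordinates. With at least three parts this property identifies the loss on the whole simplex, and one value of $\nu$ suffices (Appendix~\ref{app:segment}).

\begin{theorem}[Converse to the bootstrap formula]\label{thm:segment}
Let $n\ge3$ and fix $\nu>0$. Equation \eqref{eq:update} has a solution supported on the segment $[m,x]$ for all $m,x\in\simplex$ if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $D=D^{(\lambda)}_\phi$, with $\lambda>0$ and $e^{\lambda\phi}$ concave;
\item[(ii)] $D[x:q]=D_\psi[x:q]/\ell(x)$, with $\psi$ convex and $\ell$ positive and affine.
\end{enumerate}
In case (i), \eqref{eq:beta} is the only solution supported on the segment.
\end{theorem}

\section{Applications: conjugacy as a choice of loss}

\subsection{Grouped compositions}

Divide the parts into $k\ge2$ groups of at least two parts each. Let $z_j(x)$ be the total of group $j$ and $x^{(j)}$ the composition within it. In the chain rule for the Kullback-Leibler divergence, replace the terms within groups by logarithmic divergences:
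\[
D[x:q]=\sum_jz_j(x)\log\frac{z_j(x)}{z_j(q)}+\sum_jz_j(x)\,D^{(\lambda_j)}_{\phi_j}\big[x^{(j)}:q^{(j)}\big].
\]
This has block form with $\alpha_j=z_j/\lambda_j$, and the rule above applies to all $m,x$ and $\nu>0$. The totals are averaged. Within group $j$ the observation receives an independent weight with law $\Be\big(z_j(x)/\lambda_j,\ \nu z_j(m)/\lambda_j\big)$. The nonzero eigenvalues $\lambda_j/z_j$ of $\Ss$ are not constant, so no chart turns this loss into a direct sum of members of the two known families.

\subsection{Compositions with two parts}

Identify $\Delta^1$ with $(0,1)$. For any smooth nondecreasing $r:(0,1)\to[0,1]$ consider
\[
D[x:q]=\int_q^x\Big(\frac{t}{1-t\,r(t)}-\frac{q}{1-q\,r(t)}\Big)\,dt,
\qquad\text{for which }\ \Ss_x=r'(x).
\]
If $r'>0$, this has block form with a translate of $r$ as coordinate and $\alpha=1/r'$. Lemma~\ref{lem:interval} then solves \eqref{eq:update} on $[m,x]$ whenever $\nu>\max_{[m,x]}r'$. The two families of Theorem~\ref{thm:segment} have constant $\Ss$, so that theorem fails for $n=2$.

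If only $r'\ge0$, apply this to $(1-\varepsilon)r(t)+\varepsilon t$, with $\nu>\max(1,\max_{[m,x]}r')$. The mixing measures have bounded mass, by \eqref{eq:update} at one value of $q$, and a weak limit as $\varepsilon\to0$ solves \eqref{eq:update} for $r$. Thus $D$ is locally conjugate everywhere. A block form in dimension one has either $\Ss\equiv0$ or $\Ss=1/\alpha>0$, so there is none at a boundary point of $\{r'=0\}$. The exceptional set in Theorem~\ref{thm:main}(b) can therefore be nonempty.

\subsection{The Fr\'echet loss and the symmetrized cost}

Navas \cite{navas} considers two more losses. One is the squared geodesic distance, which defines his Levi-Civita-Fr\'echet estimator. The other is
\[
D^{\mathrm{sym}}[x:q]=\log\Big(\frac1n\sum_i\frac{x_i}{q_i}\Big)+\log\Big(\frac1n\sum_i\frac{q_i}{x_i}\Big).
\]

\begin{proposition}\label{prop:exclusion}
\leavevmode
\begin{enumerate}
\item[(a)] Let $D$ be a squared Riemannian distance that is smooth on $\simplex\times\simplex$. If $D$ is locally conjugate on an open set, the metric is flat there.
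\item[(b)] For $n\ge3$, $D^{\mathrm{sym}}$ is locally conjugate at no point.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:exclusion}. Part (a) excludes the Fisher-Rao distance for $n\ge3$, while the squared Aitchison distance is Bregman in log-ratio coordinates and hence conjugate. Part (b) extends the exclusion of $D^{\mathrm{sym}}$ in \cite{navas} from the two known families to all block forms. Both exclusions need $n\ge3$: for $n=2$ one has $D^{\mathrm{sym}}=D^{(1/2)}_\phi$ with $\phi(x)=\log(x_1x_2)$.

\subsection{Outlook}

We have not classified the solutions of \eqref{eq:update} without locality, and there are more of them. On $\Delta^2$ put $s=x_3$, $w=\log(x_1/x_2)$ and $c(s)=2-s^2$, and let
\[
D[x:q]=(s_x-s_q)^2+c(s_x)(w_x-w_q)^2 .
\]
With $\bar s=(\nu s_m+s_x)/N$, concavity gives $\nu c(s_m)+c(s_x)\le Nc(\bar s)$. The posterior is thus a Gaussian function of $w_q$ at least as wide as the kernels with $s=\bar s$, so it is a Gaussian mixture of them. In the chart $(s,t)$ with $t=c(s)w$ one finds $S(v,v;\eta,\eta)=\frac12v_s^2\eta_t^2$. Here $\Ss$ is nilpotent and nonzero, which \eqref{eq:split} does not allow. Describing all divergences with such unbounded anchors remains open.

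\appendix
\section{Derivations for the conjugate structures}\label{app:tensor}

\subsection{Expansion of one update}

In a score chart $f(x,p)=0$ and $\partial_qf(x,p)=x$. For each $m\in W$, the map $q\mapsto\nabla f(m,q)$ therefore vanishes at $p$ and has the identity as its derivative there. In particular \emph{its values fill a neighbourhood of $0$}. We write $q_m(\eta)$ for its local inverse.

Suppose \eqref{eq:update} holds with $m,x\in W$ and $\rho$ compactly supported in $W$. Absorbing the factor $e^{\nu D[m:p]+D[x:p]-ND[m':p]}$ into $\rho$ gives
\begin{equation}\label{eq:normalized}
e^{\nu f(m,q)+f(x,q)}=\E\,e^{Nf(M,q)},
\end{equation}
where the law of $M$ has mass one by the case $q=p$. Put $w=x-m$, $Y=M-m$ and $F_q(y)=f(m+y,q)-f(m,q)$. Then
\begin{equation}\label{eq:centered}
e^{F_q(w)}=\E\,e^{NF_q(Y)},\qquad N\,\E Y=w,
\end{equation}
the second equation being the $q$-derivative of the first at $p$.

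\begin{lemma}\label{lem:expansion}
Fix $m\in W$, $N>1$ and a vector $v$. Suppose that \eqref{eq:centered} holds along a sequence $s\downarrow0$, with $M$ in a fixed compact subset of $W$ and
\[
w=sv+o(s),\qquad \E|Y|^2=O(s^2),\qquad \E|Y|^3=o(s^2).
\]
Then every limit point $B$ of $Ns^{-2}\,\E\,YY\T$ satisfies, for all $q$ and with $\eta=\nabla f(m,q)$,
\begin{equation}\label{eq:second}
\langle\nabla^2f(m,q),\,vv\T-B\rangle=\langle\eta\eta\T,\,NB-vv\T\rangle .
\end{equation}
If such sequences exist for every $v$, then \eqref{eq:riccati} holds at $m$ for a unique tensor $S_m$.
\end{lemma}

\begin{proof}
Expand both sides of \eqref{eq:centered} to second order in $w$ and $Y$. The first-order terms cancel exactly, since $N\,\E Y=w$. Dividing the rest by $s^2/2$ gives \eqref{eq:second}.

Choose $v_i$ so that the $v_iv_i\T$ form a basis of the symmetric matrices, with corresponding limits $B_i$. Suppose $\sum_ic_i(v_iv_i\T-B_i)=0$. Since $\eta$ fills a neighbourhood of $0$, \eqref{eq:second} gives $\sum_ic_i(NB_i-v_iv_i\T)=0$. Hence $(N-1)\sum_ic_iv_iv_i\T=0$ and all $c_i$ vanish. So the matrices $v_iv_i\T-B_i$ also form a basis, and \eqref{eq:second} expresses each entry of $\nabla^2f(m,q)$ as a quadratic form in $\eta$. The form is unique because $\eta$ fills an open set.
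\end{proof}

Once $S_m$ exists, \eqref{eq:second} reads $\Ss_m(vv\T-B)=NB-vv\T$. The right side is the limit of $s^{-2}\Cov(NY)$. For $N>\|\Ss_m\|$ we can solve for it:
\begin{equation}\label{eq:cov}
\lim_{s\to0}s^{-2}\Cov(NY)=(N-1)(N+\Ss_m)^{-1}\Ss_m(vv\T)\ \longrightarrow\ \Ss_m(vv\T)\quad(N\to\infty).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:riccati}}

Fix a closed ball $K\subset W$ with $m$ in its interior. For a unit covector $\eta$ and $m+y\in K$, expand
\begin{equation}\label{eq:jets}
F_{q_m(t\eta)}(y)=tR_1(y)+\dots+t^4R_4(y)+O(t^5),\qquad R_1(y)=\eta\cdot y .
\end{equation}
At $y=0$ the left side vanishes and has gradient $t\eta$. So $R_i(0)=0$ and $\nabla R_i(0)=0$ for $i\ge2$, and $R_2=O(|y|^2)$. The coefficient of $t^2$ in \eqref{eq:centered} is
\[
\tfrac12(\eta\cdot w)^2+R_2(w)=\E\big[\tfrac12N^2(\eta\cdot Y)^2+NR_2(Y)\big].
\]
Summing over an orthonormal basis of covectors gives $(\frac12N^2-CN)\,\E|Y|^2\le C|w|^2$ whenever $x,M\in K$, with $C$ independent of $N$.

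Fix a large integer $N$ and a vector $v$. Take $\nu_0$-stable neighbourhoods $H\subset K$ shrinking to $m$, and in each a point $x=m+sv$, with $s\downarrow0$. Then $\E|Y|^2=O(s^2)$ and $|Y|\le\operatorname{diam}H\to0$, so $\E|Y|^3=o(s^2)$. Lemma~\ref{lem:expansion} gives \eqref{eq:riccati}. The argument applies to every large $N$, so by \eqref{eq:cov} the matrix $\Ss_m(vv\T)$ is a limit of covariance matrices and is positive semidefinite. \qed

\subsection{Integrability conditions}

Suppose \eqref{eq:riccati} holds throughout $W$. Then $S$ is smooth, because $S_m(v,w;\eta,\eta)$ is the coefficient of $t^2$ in $\nabla^2f(m,p+t\eta)(v,w)$. Differentiating \eqref{eq:riccati} gives, with $\eta=\nabla f$,
\[
\nabla^3f(u,v,w)=(\partial_uS)(v,w;\eta,\eta)+2S\big(v,w;\eta,S(u,\cdot\,;\eta,\eta)\big).
\]
The left side is symmetric in $u,v,w$. The two terms on the right have different degrees in $\eta$, which fills a neighbourhood of $0$. Hence
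\begin{align}
&(\partial_uS)(v,w;\eta,\zeta)&&\text{is symmetric in }u,v,w,\label{eq:codazzi}\\
&S\big(v,w;\eta,S(u,\cdot\,;\eta,\eta)\big)&&\text{is symmetric in }u,v,w.\label{eq:cubic}
\end{align}

\section{Proofs for the classification}\label{app:class}

It suffices to prove Theorem~\ref{thm:main}(b) in each score chart $W\subset\Omega$.

\subsection{Proof of Lemma~\ref{lem:normals}}

\emph{Convexity.} Let $\mathcal C_\nu$ be the set of functions $q\mapsto\E\,e^{\nu f(M,q)}$ with $M$ a random point of $H$. For pointwise convergence it is compact, and it is the closed convex hull of the functions $e^{\nu f(m,\cdot)}$, $m\in H$. By \eqref{eq:normalized}, multiplication by $e^{f(x,\cdot)}$ maps $\mathcal C_\nu$ into $\mathcal C_{\nu+1}$ for $x\in H$ and $\nu\ge\nu_0$. Hence for $m,x\in H$ and each integer $l\ge1$ there is a random $M\in H$ with
\[
\nu f(m,q)+lf(x,q)=\log\E\,e^{(\nu+l)f(M,q)} .
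\]
One $q$-derivative at $p$ gives $\E M=(\nu m+lx)/(\nu+l)$. A second gives $(\nu+l)^2\Cov M=O(\nu+l)$, since $\partial_q^2f(\cdot,p)$ is bounded on $H$. So the distance from $\E M$ to $H$ tends to $0$ as $\nu+l\to\infty$. Every point of the segment from $m$ to $x$ is a limit of such means, and therefore lies in $H$.

\emph{Normals.} Let $m$ be a regular boundary point with normal $\omega$, and take $K\supset H$ in \eqref{eq:jets}. Equation \eqref{eq:riccati} now holds on all of $W$, so
\[
\nabla^2R_i=\sum_{j=1}^{i-1}S_{m+y}(\cdot,\cdot\,;\nabla R_j,\nabla R_{i-j}).
\]
By induction $\nabla R_i=O(|y|^{i-1})$ and $R_i=O(|y|^i)$. The coefficient of $t^4$ in $e^{NF}$ is thus $N^4(\eta\cdot y)^4/24+O(N^3|y|^4)$. Taking this coefficient in \eqref{eq:centered} and summing over a basis gives $\E|Y|^4=O(|w|^4)$ for every large $N$.

Let $\omega\cdot v=0$. The tangent cone of $H$ at $m$ is a half-space, so there are points $x=m+sv+o(s)$ in $H$. Their updates, taken with $M\in H$, satisfy the hypotheses of Lemma~\ref{lem:expansion} by the fourth moment bound. The variable $Z=-\omega\cdot Y/s$ is nonnegative, $\E Z\to0$, and $\E Z^4$ is bounded. By H\"older's inequality,
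\[
\E Z^2\le(\E Z)^{2/3}(\E Z^4)^{1/3}\to0 .
\]
So the limiting covariance in \eqref{eq:cov} vanishes on $\omega$ for every large $N$. Letting $N\to\infty$ gives $S_m(v,v;\omega,\omega)=0$. \qed

\subsection{Vector fields that point inwards}

We use the following fact, which is \cite[Thm.~25.6]{rockafellar} applied to the gauge of a convex body.
\begin{itemize}
\item[(R)] Every outer normal at a boundary point $m$ is a nonnegative combination of limits of unit normals at regular boundary points tending to $m$.
\end{itemize}

\begin{lemma}\label{lem:trap}
Let $\kappa$ be a continuous vector field on an open set $W'\subset W$. Suppose $\omega\cdot\kappa(m)\le0$ whenever $\omega$ is the normal at a regular boundary point $m$ of a stable body in $W'$. Then $\kappa=0$.
\end{lemma}

\begin{proof}
Otherwise there are a covector $\xi$ and a stable body $H\subset W'$ with $\xi\cdot\kappa>0$ on $H$. At a point $m$ maximizing $\xi\cdot m$ over $H$, the covector $\xi$ is an outer normal. Then (R) gives $\xi\cdot\kappa(m)\le0$, a contradiction.
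\end{proof}

\subsection{Proof of Proposition~\ref{prop:split}}

\emph{Step 1: a principal coframe.} Being a maximal linearly independent family of principal covectors is a semialgebraic condition on the family and the tensor $S$. A semialgebraic family of nonempty sets has a semialgebraic selection, and the domain of a semialgebraic map has a finite partition into embedded $C^\infty$ submanifolds on each of which the map is $C^\infty$ \cite[Chs.~2 and 9]{bcr}. So the space of tensors has a finite partition into submanifolds, on each of which such a family has constant size and can be chosen smoothly.

The preimages of these pieces under $m\mapsto S_m$ are finitely many locally closed sets covering $W$. Their interiors therefore have dense union. On each interior we have smooth independent principal covectors $\omega^1,\dots,\omega^h$ whose span contains all principal covectors. If $h<n-1$, they locally annihilate a continuous unit vector field, contrary to Lemmas~\ref{lem:normals} and~\ref{lem:trap}. So they form a coframe. Let $e_i$ be the dual frame, and write $v^i=\omega^i\cdot v$ and $\eta_i=\eta\cdot e_i$.

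\emph{Step 2: the blocks.} The nonnegative quadratic form $S(v,v;\omega^i,\omega^i)$ vanishes on $\{v^i=0\}$, so it equals $c_{ii}(v^i)^2$ with $c_{ii}\ge0$. For $i\ne j$, Cauchy-Schwarz shows that the quadratic form $S(v,v;\omega^i,\omega^j)$ vanishes on $\{v^i=0\}$ and on $\{v^j=0\}$, so it equals $c_{ij}v^iv^j$. Thus
\[
S(v,v;\eta,\eta)=\sum_{i,j}c_{ij}\,v^iv^j\eta_i\eta_j
\]
with $c$ smooth and symmetric. At $(u,v,w)=(e_l,e_i,e_j)$, expression \eqref{eq:cubic} equals $\frac12c_{ij}(c_{li}+c_{lj})\eta_i\eta_j\eta_l$. Its symmetry in $j$ and $l$ gives
\[
c_{jl}\,(c_{ij}-c_{il})=0\qquad\text{for all }i,j,l .
\]
So $c_{jl}\ne0$ forces columns $j$ and $l$ to coincide. It follows that $c_{jl}\ne0$ is an equivalence relation on the indices with $c_{jj}>0$, that $c$ is a positive constant on the square of each class, and that all other entries vanish.

On a smaller dense open set the pattern of zeros of $c$ is locally constant. Let $\Pi_1,\dots,\Pi_k$ be the projections of the frame onto the classes, and $\Pi_0$ the projection onto the remaining indices. This proves \eqref{eq:split}.

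If $\omega$ is principal, then $\sum_j\lambda_j(\omega\cdot\Pi_jv)^2$ is a multiple of $(\omega\cdot v)^2$. The nonzero covectors $\omega\Pi_j$ are independent, so for each $j\ge1$
\begin{equation}\label{eq:dichotomy}
\omega\Pi_j=\omega\quad\text{or}\quad\omega\Pi_j=0 .
\end{equation}

\emph{Step 3: a block does not bend along itself.} Fix $j\ge1$. For $v\in E_j$ put $T(u,v)=(I-\Pi_j)(\partial_u\Pi_j)v$. For a smooth section $e$ of $E_j$ we have $T(u,e)=(I-\Pi_j)\partial_ue$. We claim that $\kappa=T(e,e)$ satisfies the hypothesis of Lemma~\ref{lem:trap}.

Let $m$ be a regular boundary point of a stable body $H$, with normal $\omega$. If $\omega\Pi_j=\omega$, then $\omega\cdot\kappa(m)=0$. Otherwise $\omega\Pi_j=0$. Normals at regular points near $m$ are close to $\omega$, so by \eqref{eq:dichotomy} they also annihilate $E_j$. By (R), so do all outer normals at all boundary points near $m$.

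Let $\gamma$ be the integral curve of $e$ from $m$, let $\pi$ be the nearest-point projection onto $H$, and put $\delta=|\gamma-\pi(\gamma)|^2$. The vector $\gamma-\pi(\gamma)$ is zero or an outer normal at $\pi(\gamma)$. For small $t\ge0$ this gives
\[
\delta'=2(\gamma-\pi(\gamma))\cdot e(\gamma)=2(\gamma-\pi(\gamma))\cdot\big(e(\gamma)-e(\pi(\gamma))\big)\le C\delta .
\]
Since $\delta(0)=0$, Gronwall's inequality keeps $\gamma(t)$ in $H$. Hence
\[
0\ge\omega\cdot(\gamma(t)-m)=\tfrac12t^2\,\omega\cdot\kappa(m)+o(t^2),
\]
which proves the claim. Lemma~\ref{lem:trap} now gives $T(v,v)=0$ for all $v\in E_j$.

\emph{Step 4: the block is constant.} At a given point take $v\in E_j$ and covectors with $\eta\Pi_j=0$ and $\zeta\Pi_j=\zeta$. Polarization of \eqref{eq:split} gives
\[
2S(v,w;\eta,\zeta)=\sum_i\lambda_i\big[(\eta\cdot\Pi_iv)(\zeta\cdot\Pi_iw)+(\eta\cdot\Pi_iw)(\zeta\cdot\Pi_iv)\big].
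\]
For $i\ne j$ both $\Pi_iv$ and $\zeta\Pi_i$ vanish at the point. Since $\Pi_i=\Pi_i^2$, the $i$-th term vanishes there to second order. Also $\eta(\partial_u\Pi_j)=\eta(\partial_u\Pi_j)\Pi_j$ at the point. Therefore
\[
2(\partial_uS)(v,w;\eta,\zeta)=\lambda_j\,\eta\cdot\big[(\zeta\cdot w)\,T(u,v)+(\zeta\cdot v)\,T(u,\Pi_jw)\big].
\]
By \eqref{eq:codazzi}, $(\partial_uS)(v,v;\eta,\zeta)=(\partial_vS)(v,u;\eta,\zeta)$. Choosing $\zeta\cdot v\ne0$ and using $T(v,v)=0$, we get
\[
2\,T(u,v)=T(v,\Pi_ju).
\]
If $\Pi_ju=0$, this says $T(u,v)=0$. If $u\in E_j$, Step 3 gives $T(v,u)=-T(u,v)$, and again $T(u,v)=0$. So every derivative of a section of $E_j$ lies in $E_j$, and $E_j$ is locally constant. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Take a point as in Proposition~\ref{prop:split} as origin. Choose linear coordinates $(z,y_1,\dots,y_k)$ on the score chart such that $E_j$ is the $y_j$-subspace. As a one-form with values in $\R^{d_j}$,
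\[
\Pi_j=dy_j-G_j\,dz
\]
for a smooth matrix $G_j$. Write $\nabla f=(\xi,\zeta_1,\dots,\zeta_k)$ and $\sigma_j=\lambda_j\Pi_j$. Equations \eqref{eq:riccati} and \eqref{eq:split} become
\begin{equation}\label{eq:system}
d\zeta_j=(\zeta_j\cdot\sigma_j)\,\zeta_j,\qquad d\xi=-\sum_j(\zeta_j\cdot\sigma_j)\,G_j\T\zeta_j .
\end{equation}
The exterior derivative of the first equation is $(\zeta_j\cdot d\sigma_j)\zeta_j=0$, since the other terms contain $(\zeta_j\cdot\sigma_j)\wedge(\zeta_j\cdot\sigma_j)$. As $q$ varies, $\zeta_j$ fills a neighbourhood of $0$, so $d\sigma_j=0$.

Write $\sigma_j=dr_j$ with $r_j(0)=0$. Then $(z,r_1,\dots,r_k)$ is a chart, which we restrict to a product of centered balls. From now on, partial derivatives refer to this chart. The first equation of \eqref{eq:system} has the unique solution
\[
\zeta_j=-\frac{\theta_j}{1+\theta_j\cdot r_j},\qquad\theta_j=\theta_j(q):=-\zeta_j|_{\text{origin}} .
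\]
The denominator stays positive for every $q$, because $\zeta_j$ is finite on the whole chart.

The second equation of \eqref{eq:system} shows that $\xi$ does not depend on $z$. Hence neither does $\partial\xi/\partial r_j=-G_j\T\zeta_j\zeta_j\T$. Since $\zeta_j$ is independent of $z$ and fills an open set, $G_j$ is independent of $z$.

Put $\alpha_j=1/\lambda_j$, so that $dy_j=\alpha_j\,dr_j+G_j\,dz$. Thus $y_j$ depends only on $(z,r_j)$ and is affine in $z$. The same holds for $\alpha_j$, because $\partial y_j/\partial r_j=\alpha_jI$. If $d_j\ge2$, take distinct coordinates $i,l$ of the block. Then $\partial_l\alpha_j=\partial_l\partial_iy_j^i=\partial_i\partial_ly_j^i=0$, so $\alpha_j$ depends on $z$ alone.

Finally,
\[
df=\Big(\xi+\sum_jG_j\T\zeta_j\Big)\cdot dz-\sum_j\alpha_j\,\frac{\theta_j\cdot dr_j}{1+\theta_j\cdot r_j}.
\]
The coefficient of $dz$ is independent of $z$. Call its value at $r=0$ $-\theta_0(q)$. Integrating first in $z$ and then in each $r_j$ gives $f=f(0,q)-\theta_0\cdot z-\sum_jL_j$. By \eqref{eq:f}, this is \eqref{eq:block}. \qed

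\section{Proof of the converse for weighted means}\label{app:segment}

\begin{proof}[Proof of Theorem~\ref{thm:segment}]
\emph{Sufficiency.} Case (i) is \eqref{eq:beta}. In case (ii), let $\bar m$ be the mean of $m$ and $x$ with weights $w_1=\nu/\ell(m)$ and $w_2=1/\ell(x)$. Then $(w_1+w_2)\ell(\bar m)=N$. Up to a term free of $q$,
\[
w_1D_\psi[m:q]+w_2D_\psi[x:q]=(w_1+w_2)D_\psi[\bar m:q]=ND[\bar m:q],
\]
so an atom at $\bar m$ solves \eqref{eq:update}.

\emph{Necessity, locally.} Fix a score chart $W$ around any $p$. Let $c(s)$ be the expression in this chart of an affinely parametrized line of the simplex, with $c(0)=m$ and $c'(0)=v\ne0$. For $x=c(s)$ the hypothesis gives $Y=c(us)-m$ with a random $u\in[0,1]$. Since $|Y|=O(s)$, Lemma~\ref{lem:expansion} applies, and \eqref{eq:riccati} holds on $W$.

Here $B=b\,vv\T$, where $b$ is a limit point of $N\,\E u^2$. From $N\,\E Y=w$ we get $N\,\E u\to1$, so $1/N\le b\le1$. Equation \eqref{eq:second} reads
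\[
(1-b)\,\Ss_m(vv\T)=(Nb-1)\,vv\T .
\]
Hence $b<1$, and $vv\T$ is an eigenvector of $\Ss_m$ with a nonnegative eigenvalue. This eigenvalue is continuous in $v\neq0$ and takes finitely many values, so it is a constant $\lambda(m)$. Thus $S(v,v;\eta,\eta)=\lambda(\eta\cdot v)^2$, and \eqref{eq:codazzi} gives
\[
\partial_{v'}\lambda\,(\eta\cdot v)^2=\partial_v\lambda\,(\eta\cdot v')(\eta\cdot v)\qquad\text{for all }v,v',\eta .
\]
As $n\ge3$, we can choose $\eta\cdot v'=0\ne\eta\cdot v$. So $\lambda\ge0$ is constant on $W$.

For $\omega\cdot v=0$, the second-order term of $N\,\E\,\omega\cdot Y=\omega\cdot w$ is $(1-b)\,\omega\cdot c''(0)=0$. So $c''$ is parallel to $c'$ at every point, and the score chart maps segments into lines. By the local fundamental theorem of projective geometry \cite{shiffman}, a diffeomorphism with this property on a convex open set of dimension at least two is projective. Near $p$, the score coordinates are therefore ratios of affine functions with a common denominator $\ell>0$.

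By \eqref{eq:riccati}, the function $e^{-\lambda f(\cdot,q)}$ is affine in the score chart if $\lambda>0$, and $f(\cdot,q)$ is affine if $\lambda=0$. So there are affine functions $\ell_q$ on the simplex such that, near $p$,
\begin{equation}\label{eq:ratio}
\ell\,e^{-\lambda f(\cdot,q)}=\ell_q\quad(\lambda>0),\qquad\qquad-\ell\,f(\cdot,q)=\ell_q\quad(\lambda=0).
\end{equation}

\emph{Necessity, globally.} Since $p$ was arbitrary, every difference $D[\cdot:q]-D[\cdot:q']$ is real-analytic on the simplex. Hence \eqref{eq:ratio}, for one fixed $p$, holds everywhere. If $\ell$ had a zero in the simplex, each $\ell_q$ would vanish on the same hyperplane and be a multiple of $\ell$. Then each $f(\cdot,q)$ would be constant, contrary to the nondegeneracy of $g$. So $\ell>0$ throughout.

If $\lambda>0$, put $\phi=\frac1\lambda\log\ell-D[\cdot:p]$. Then $D[x:q]=\frac1\lambda\log\ell_q(x)-\phi(x)$. Because $D$ is a divergence, $e^{\lambda\phi}\le\ell_q$ with equality at $q$. So $e^{\lambda\phi}=\min_q\ell_q$ is concave and $\ell_q$ is its tangent at $q$, which is (i). If $\lambda=0$, put $\psi=\ell\,D[\cdot:p]$. Then $\ell\,D[\cdot:q]=\psi+\ell_q$, and the same argument gives (ii).

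\emph{Uniqueness.} In case (i) with $m\ne x$, regard $\rho$ as a measure in $u$, and put $\mu(du)=e^{N\phi(m_u)-\nu\phi(m)-\phi(x)}\rho(du)$. With $\tau=\ell_q(x)/\ell_q(m)-1$, equation \eqref{eq:update} becomes
\[
(1+\tau)^{-1/\lambda}=\int_0^1(1+u\tau)^{-N/\lambda}\,\mu(du).
\]
The values of $\tau$ fill an interval, since $D[x:q]-D[m:q]$ changes sign as $q$ goes from $m$ to $x$. Both sides are analytic for $\tau>-1$, so their expansions at $0$ agree. This determines all moments of $\mu$, and hence $\mu$.
\end{proof}

\section{Proofs for the applications}\label{app:exclusion}

\begin{proof}[Proof of Proposition~\ref{prop:exclusion}]
(a) Let $R$ be the curvature tensor of the metric, $q=\exp_mw$, and $w^\flat=\langle w,\cdot\rangle$. At $m$ the differential of $D[\cdot:q]$ is $-2w^\flat$. By the Jacobi equation its covariant Hessian is
\[
2|v|^2-\tfrac23\langle R(v,w)w,v\rangle+O(|w|^3).
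\]
Hence $S_m(v,v;w^\flat,w^\flat)=\frac16\langle R(v,w)w,v\rangle$, which is Loeper's formula \cite{loeper}. At a point where \eqref{eq:split} holds, taking $v=w\in E_j$ gives $\lambda_j|v|^4=0$. So there are no blocks with $j\geq1$, and $S_m=0$. Thus $R$ vanishes on a dense subset of the open set, and by continuity on all of it.

(b) In centered log-ratio coordinates $D^{\mathrm{sym}}$ is a function of the difference $v$ of its arguments, which ranges over $V_0=\{v\in\R^n:\sum_iv_i=0\}$:
\[
h(v)=\log\sum_ie^{v_i}+\log\sum_ie^{-v_i}-2\log n .
\]
Let $a$ and $b$ be the probability vectors proportional to $(e^{v_i})_i$ and $(e^{-v_i})_i$. Then $\nabla h=a-b$ and $-\partial_1\partial_2h=a_1a_2+b_1b_2$. Since $h$ is unchanged by adding a constant to all $v_i$, its Hessian on $V_0$ determines all these ambient derivatives linearly. If $D^{\mathrm{sym}}$ were locally conjugate at some point, Proposition~\ref{prop:riccati} would give a polynomial $\mathcal P$ of degree at most two on $V_0$ with
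\[
\mathcal P(a-b)=a_1a_2+b_1b_2>0\qquad\text{for all }v\in\R^n .
\]
Let $v_1\to+\infty$ with the other coordinates fixed. Then $a$ tends to the first vertex, $b$ tends to an arbitrary positive probability vector on the other parts, and the right side tends to $0$. So $\mathcal P(\xi)$ vanishes on an open subset of the hyperplane $\{\xi_1=1\}$ of $V_0$, and hence on all of it. The limits $v_1\to-\infty$ and $v_2\to+\infty$ give the same for $\{\xi_1=-1\}$ and $\{\xi_2=1\}$. For $n\ge3$ these are three distinct hyperplanes, so $\mathcal P=0$, a contradiction.
\end{proof}

\end{document}
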